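# Model selection in linear Markov decision processes: the optimal rate and an unavoidable burn-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed horizon, a linear Markov decision process of known dimension $d$ can be learned with regret $\tilde O(d\sqrt T)$ over $T$ episodes, and this rate is optimal. When the learner only knows that some prefix of a feature sequence, of unknown length $d_*$, makes the process linear, existing methods guarantee $\tilde O(d_*^2\sqrt T)$. This paper determines whether the extra factor is necessary. We give an algorithm with regret $\tilde O(d_*\sqrt T+d_*^4)$ that needs no gap, coverage or separation condition. It tests each fitted model against a larger one, using far fewer episodes than learning the larger model would take. We also prove that a burn-in cannot be avoided. Every algorithm that is near optimal on two-dimensional processes misses the rate $d_*\sqrt T$ by a polynomial factor when $T=d_*^\beta$ and $2<\beta<3$.

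## 1. Introduction

Reinforcement learning in large state spaces relies on function approximation, and the linear Markov decision process (MDP) of [15] is the basic model in which its cost is understood. With $d$ features, horizon $H$ and $T$ episodes, the minimax regret is of order $d\sqrt{H^3T}$, up to logarithms and an additive polynomial in $d$ and $H$ [1, 13, 23]. For fixed $H$, the rate $\tilde O(d\sqrt T)$ is attainable with no additive term [22]. These results assume that the right features are known. A learner who includes too few features may suffer linear regret, and one who includes too many pays for all of them. Model selection asks for regret governed by the smallest sufficient dimension $d_*$. The corresponding question for contextual bandits was posed in [10].

Work on this problem follows two lines. The first combines base learners as black boxes [2, 5, 7, 19, 20]. When a base learner of dimension $d$ has regret $\tilde O(d\sqrt T)$, these methods give $\tilde O(d_*^2\sqrt T)$. To our knowledge this is the best worst-case $\sqrt T$ guarantee for nested linear MDPs. The second line tests the current model and enlarges it after a rejection. For contextual bandits with well-conditioned features, [9] obtained regret of order $d_*^{1/3}T^{2/3}$, using the fact that a loss can be estimated faster than a predictor can be learned. For MDPs, [16] obtained regret of order $T^{2/3}$, and [11] matched the regret of a learner who knows the model class, under a separation condition. In a related direction, [6] showed that a hint for a linear bandit on the unit ball can be checked at little cost.

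There are also negative results. Model selection can fail for general policy classes [17], and the rate $\sqrt{d_*T}$ for linear bandits with few actions cannot be attained adaptively [24]. Neither result excludes the rate $d_*\sqrt T$, which is the benchmark for linear MDPs.

We show that this rate is attainable after a polynomial burn-in, and that it is not attainable without one. Our contributions are the following.

(i) We give an algorithm with regret $\tilde O(H^{5/2}d_*\sqrt T)+H^{16}d_*^4$. The bound does not involve the number of candidate features, states or actions.

(ii) We construct a specification test for Bellman residuals. Up to logarithms and powers of $H$, it detects an error of size $g$ in a $p$-dimensional model with $p/g^2$ episodes. The regret of finding the policies it needs does not grow as $g$ decreases.

(iii) We prove that a bound $\tilde O(d_*\sqrt T+d_*^a)$ requires $a\ge 8/3$, and that a bound $\tilde O(d_*^a\sqrt T)$ requires $a\ge4/3$. Both statements hold already for $H=2$.

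Section 2 states the problem. Section 3 gives the algorithm and its guarantee, and Section 4 gives the lower bound. The appendix contains the proofs.

## 2. Problem formulation

An episode has $H$ steps. Step $h$ has a countable state set $\mathcal S_h$ and a finite action set $\mathcal A_h$, with $\mathcal S_1=\{s_1\}$. A random initial state can be represented by one extra step. Taking action $a$ in state $s$ produces a reward $\tilde r_h\in[0,1]$ and a next state, whose joint law depends only on $(s,a)$. The mean reward is $r_h(s,a)$ and the transition law is $P_h(\cdot\mid s,a)$. We write $P_hV(s,a)=\sum_{s'}P_h(s'\mid s,a)V(s')$.

Let $v^\pi$ be the expected total reward of a policy $\pi$. Put $v^*=\max_\pi v^\pi$ and $\operatorname{gap}(\pi)=v^*-v^\pi$. A learner who uses $\pi^t$ in episode $t$ has regret
$$\operatorname{Reg}(T)=\sum_{t=1}^T\operatorname{gap}(\pi^t).$$

For each $h$, the learner is given bounded features $\phi_{h,1},\phi_{h,2},\dots$ on $\mathcal S_h\times\mathcal A_h$. A finite list is padded with zeros. Let $\mathcal F_{h,d}$ be the span of the first $d$ features. The MDP is *linear in dimension $d$* if
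$$r_h\in\mathcal F_{h,d}\quad(h\le H),\qquad P_hV\in\mathcal F_{h,d}\quad(h<H,\ V\text{ bounded}).\tag{2.1}$$
We denote by $d_*$ the smallest such $d\ge1$. It is unknown to the learner. The following examples fit this formulation.

**Example 1** (Nested features). Suppose $r_h=\sum_k\theta_{h,k}\phi_{h,k}$ and $P_h(\cdot\mid s,a)=\sum_k\phi_{h,k}(s,a)\mu_{h,k}(\cdot)$ for finite signed measures $\mu_{h,k}$, as in [15]. Then (2.1) holds when $\theta_{h,k}=0$ and $\mu_{h,k}=0$ for all $k>d$.

**Example 2** (Aggregation). Successively finer finite partitions of the state–action pairs give nested spaces of cellwise constant functions. Then (2.1) holds at any resolution where the mean reward and the transition law are constant on each cell.

**Example 3** (Competing representations). Suppose one of $M$ unrelated feature maps makes the MDP linear, and it has dimension $d$. Concatenating the maps in order of dimension gives $d_*\le Md$.

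We use the following notation. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|\cdot\|_\infty$ is the supremum norm. The expectation over an episode of $\pi$ is $\mathrm E^\pi$. Inside it, a function defined at step $h$ is evaluated at $s_h$ or $(s_h,a_h)$. The letters $C$ and $c$ denote positive absolute constants that may change between lines. The notation $\tilde O$ hides logarithmic factors.

## 3. Fitted value iteration with a specification test

Fix $\delta\in(0,1)$ and set
$$L=\log_2\frac{4HT}{\delta},\qquad \gamma=\frac{H^{5/2}L^3}{\sqrt T},\qquad \bar d=\big\lfloor (T/H^{15})^{1/4}\big\rfloor,\qquad g_j=4H\,2^{-j}.$$
The constants $C_1,\dots,C_5$ below are absolute, and each is chosen large enough given the previous ones. If $\bar d=0$ or $\gamma>4H$, the learner plays arbitrarily.

The algorithm halves its error in each phase. At error $g$, it only needs to guard against dimensions up to $p\approx g\sqrt T$, because a larger $d_*$ already allows regret $gT$. Learning a $p$-dimensional model with $g$-optimal policies would cost regret $p^2/g\approx gT$, which is too much. Testing against that model will cost only $p/g\approx\sqrt T$.

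**Main algorithm.** Start with $Q^{(0)}=0$. Each $Q^{(j)}=(Q^{(j)}_h)_{h\le H}$ defines $V^{(j)}_h(s)=\max_aQ^{(j)}_h(s,a)$ and $V^{(j)}_{H+1}=0$. For $j=1,2,\dots$, as long as $g_{j-1}\ge\gamma$, phase $j$ sets
$$g=g_{j-1},\quad p=\min\{\bar d,\lfloor g/\gamma\rfloor\},\quad R=\frac{12H^2}{g},\quad \zeta=\frac g{72H},\quad \kappa_h=\frac{V^{(j-1)}_h-Q^{(j-1)}_h}{g}.\tag{3.1}$$
For $h=H,\dots,1$, it runs the procedures PROBE and FIT below, and calls the result $Q^{(j)}_h$.

Let $G_t$ be the total reward of episode $t$. The phases are abandoned after episode $t$ if some completed phase $j$ satisfies
$$tV_1^{(j)}(s_1)-\sum_{u\le t}G_u>C_5\,g_jT.\tag{3.2}$$
Once the phases end or are abandoned, the remaining episodes run the upper confidence bound (UCB) algorithm. Its arms are the greedy policies of the completed phases.

The costs $\kappa_h$ are nonnegative, and every state has an action of zero cost. We put $\kappa(\pi)=\mathrm E^\pi\sum_h\kappa_h$ and call $1+\kappa(\pi)$ the *load* of an episode played with $\pi$.

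**Procedure PROBE.** This procedure finds policies that expose errors at step $h$. Set $\eta=1/(40H)$, $I=\lceil C_1H\bar dL\rceil$ and $n=\lceil C_2H^4RI\rceil$. A *candidate* is a tuple $(f_1,\dots,f_h)$ with
$$f_k\in\mathcal F_{k,\bar d},\ \ 0\le f_k\le R\quad(k<h),\qquad f_h\in\mathcal F_{h,p},\ \ \|f_h\|_\infty\le R.$$
It defines the functions
$$W_k(s)=\max_a\{|f_k(s,a)|-\kappa_k(s,a)\}\in[0,R].$$
Its policy takes a maximizing action at steps $k\le h$, and a zero-cost action afterwards.

Episodes are played in batches. Batch $i$ has a policy $\pi_i$, a sign function $\psi_i$ and $n_i$ episodes. Let $\hat{\mathrm E}_i[u]$ be the sum of $u$ over the batch, divided by $n$, and let $\alpha_i=n_i/n$. Some batches are marked. A candidate is *admissible* if the following hold, where $i$ ranges over past batches:

- (a) $W_1(s_1)\ge1$.
- (b) $\hat{\mathrm E}_i|f_k|\le5H$ and $\hat{\mathrm E}_iW_k\le5H$ for all $i$ and all $k\le h$.
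- (c) $\sum_i(\hat{\mathrm E}_i[f_k-W_{k+1}])^2\le4\eta^2$ for all $k<h$.
- (d) $\sum_{i\text{ marked}}(\hat{\mathrm E}_i[\psi_if_h])^2\le1/25$.

While an admissible candidate exists and fewer than $I$ batches have been played, do the following.

1. Choose an admissible candidate. Let $\pi_i$ be its policy and let $\psi_i=\operatorname{sign}(f_h)$.
2. Play $\pi_i$ until $\max_{k\le h}\hat{\mathrm E}_i|f_k|\ge1$.
3. Mark the batch if $|\hat{\mathrm E}_i[f_k-W_{k+1}]|\le1/(2H)$ for all $k<h$.

The triples $(\alpha_i,\pi_i,\psi_i)$ of the marked batches are the *probes*. After numbering them $1,\dots,m$, define
$$z(f)=\big(\alpha_i\mathrm E^{\pi_i}[\psi_if]\big)_{i\le m}\in\mathbb R^m .$$

**Procedure FIT.** If $m=0$, return the zero function. Otherwise put $\sigma=\zeta/\sqrt{1+\log_2m}$. To *sample probe $i$ with budget $N$* means to play $\lceil\alpha_iN\rceil$ fresh episodes of $\pi_i$, recording $(s_h,a_h)$ and $y=\tilde r_h+V^{(j)}_{h+1}(s_{h+1})$. For $D=1,2,4,\dots$, with the last value capped at $p$, do the following.

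1. Sample every probe with budget $C_4H^2LD/\sigma^2$. Let $\hat f$ be the least squares fit of $y$ over $\{f\in\mathcal F_{h,D}:0\le f\le H-h+1\}$.
2. For each $l=0,\dots,\lfloor\log_2m\rfloor$, draw $k_l=\lceil C_3Lm2^{-l}\rceil$ probes uniformly with replacement. Sample each drawn probe $i$ with budget $C_4H^2L2^l/\sigma^2$. Flag the draw if $\alpha_i$ times the sample mean of $\psi_i(y-\hat f)$ has absolute value at least $\frac34\sigma2^{-l/2}$.
3. Reject $\hat f$ if more than $k_l2^l/(2m)$ draws are flagged for some $l$. Return $\hat f$ if it is not rejected or if $D=p$.

**Remark 1.** Several ingredients have earlier sources. PROBE eliminates candidates through average Bellman errors, as in [8, 14]. Its output is a kind of spanner [3], and spanners and experimental designs over policies appear in [18, 21]. The allocation across scales in step 2 of FIT is Levin's work investment strategy (see [12]). Rule (3.2) is a regret check of the kind used in [16, 19].

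The guarantee needs only the following condition.

**Assumption A1.** The MDP is as in Section 2, and $d_*<\infty$.

**Theorem 1.** *Under Assumption A1, with probability at least $1-\delta$,*
$$\operatorname{Reg}(T)\le CH^{5/2}d_*\sqrt T\,\log^3\frac{4HT}\delta+H^{16}d_*^4 .$$
*The second term can be dropped when $T\ge H^{15}d_*^4$.*

The leading term is optimal in $d_*$ and $T$ up to logarithms, even for a learner who knows $d_*$ [23]. Two comparisons are useful. First, $\min\{T,d_*^4\}\le d_*^2\sqrt T$. So for fixed $H$, and up to logarithms, Theorem 1 is never worse than the bound $d_*^2\sqrt T$ obtained from [5, 19]. It gains a factor $d_*$ on the whole range $T\gg d_*^4$ where that bound is nontrivial. Second, unlike in [11], the additive term does not depend on how well the smaller models approximate the MDP.

The algorithm can be run without knowing $T$ by restarting it with doubled lengths. Its dependence on the horizon exceeds the known-dimension optimum by a factor $H$. The guarantee is statistical, and we do not claim that admissible candidates can be found efficiently.

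Theorem 1 rests on two lemmas. Both concern a single call with the parameters (3.1), conditionally on the past. The first says that about $p$ probes control every function in $\mathcal F_{h,p}$ under every policy.

**Lemma 1.** *Suppose $d_*\le\bar d$. With probability at least $1-2^{-8L}$, PROBE has total load at most $CH^7R\bar d^2L^2$ and returns $m\le CpL$ probes with the following properties. Each probe satisfies $1/R\le\alpha_i\le1$ and $\alpha_i(1+\kappa(\pi_i))\le4$. For all $f\in\mathcal F_{h,p}$ and all policies $\pi$,*
$$\mathrm E^\pi|f|\le(1+\kappa(\pi))\max\{6\|z(f)\|,\ \|f\|_\infty/R\}.\tag{3.3}$$

A unit of load will cost regret $O(g)$. The load in Lemma 1 is linear in $R\propto1/g$, so the regret of PROBE does not depend on $g$. The second lemma bounds the load of FIT by a multiple of $pd_*$, where fitting the larger model would give $p^2$.

**Lemma 2.** *Suppose $d_*\le p$ and the conclusions of Lemma 1 hold. With probability at least $1-2^{-8L}$, FIT has total load at most $CH^2L^5pd_*/\zeta^2$, and its output satisfies*
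$$\big\|z\big(r_h+P_hV^{(j)}_{h+1}-Q^{(j)}_h\big)\big\|\le\zeta .$$

## 4. Necessity of a burn-in

With a known dimension, no additive term is needed [22]. The next theorem shows that this changes when the dimension is unknown.

**Theorem 2.** *Let $H=2$, $d\ge1$, $T\ge2$ and $B\ge d$. Suppose an algorithm has $\mathrm E\operatorname{Reg}(T)\le B$ on every instance with $d_*\le2$. Then there is an instance with $d_*\le d+2$ on which*
$$\mathrm E\operatorname{Reg}(T)\ge cT\min\Big\{1,\frac{d^4}{B^3\log T}\Big\}-B .$$

Take $B=\sqrt T\operatorname{polylog}(T)$ and $T=\lceil d^\beta\rceil$ with $2<\beta<3$. The lower bound is then
$$d^{\min\{\beta,\ 4-\beta/2\}-o(1)},$$
which exceeds $d\sqrt T\asymp d^{1+\beta/2}$ by a polynomial factor. At $\beta=8/3$ it equals $T^{1-o(1)}$, and this gives both claims in contribution (iii).

The instances have finite but very large state and action sets. Their feature vectors and coefficient vectors have bounded Euclidean norms, so the result also applies under the normalization of [15], up to absolute constants.

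For fixed $H\ge 2$, the number of episodes after which model selection costs only logarithmic factors therefore lies between $d_*^{3-o(1)}$ and $O(d_*^4)$. We do not determine the exact exponent.

## Appendix

Section A.1 gives three auxiliary lemmas. Sections A.2–A.5 prove Theorem 1, Lemma 1, Lemma 2 and Theorem 2, in that order.

### A.1. Preliminary lemmas

**Lemma A.1.** *Let $X_1,\dots,X_N$ be martingale differences with $X_t\le b$, and fix $\lambda\in(0,1/b]$. With probability at least $1-\delta'$,*
$$\sum_tX_t\le\lambda\sum_t\mathrm E(X_t^2\mid\text{past})+\lambda^{-1}\log(1/\delta').$$

**Proof:** This form of Freedman's inequality follows from Theorem 1 of [4]. ∎

**Lemma A.2.** *In a normed space of dimension at most $q$, let $\xi_1,\dots,\xi_m$ have norm at most $R$, and let $z_1,\dots,z_m$ be linear functionals of norm at most $1$. Suppose that, for some $\beta>0$ and all $i$,*
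$$\sum_{l<i}z_l(\xi_i)^2\le\beta^2,\qquad |z_i(\xi_i)|\ge2\beta .$$
*Then $m\le11q\log(1+qR^2/\beta^2)$.*

**Proof:** This is the elliptical potential argument. We may take the dimension to equal $q$. By John's theorem there are coordinates in which $\|z_i\|\le1$ and $\|\xi_i\|\le\sqrt qR$ in Euclidean norm. Put
$$\Lambda_i=\frac{\beta^2}{qR^2}\mathrm{Id}+\sum_{l<i}z_lz_l^\top .$$
Then $\xi_i^\top\Lambda_i\xi_i\le2\beta^2$, so $z_i^\top\Lambda_i^{-1}z_i\ge2$ by the Cauchy–Schwarz inequality. Hence $\det\Lambda_{i+1}\ge3\det\Lambda_i$. Bounding $\det\Lambda_{m+1}$ through its trace gives, for $x=m/q$,
$$3^x\le1+xqR^2/\beta^2\le e^x(1+qR^2/\beta^2).$$
The claim follows from $\log3-1>1/11$. ∎

For $Q=(Q_h)$, let $V_h=\max_aQ_h$ and $V_{H+1}=0$, and define
$$e_h=r_h+P_hV_{h+1}-Q_h,\qquad A(\pi)=\mathrm E^\pi\sum_h(V_h-Q_h).$$
We call $Q$ *$g$-accurate* if $\mathrm E^\pi\sum_h|e_h|\le\frac14(g+\operatorname{gap}(\pi))$ for every policy $\pi$.

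**Lemma A.3.** *If $Q$ is $g$-accurate, then $|V_1(s_1)-v^*|\le g/4$, the greedy policy $\hat\pi$ has gap at most $g$, and every $\pi$ satisfies*
$$\tfrac12(g+\operatorname{gap}(\pi))\le g+A(\pi)\le\tfrac32(g+\operatorname{gap}(\pi)).$$

**Proof:** Telescoping gives
$$v^\pi=V_1(s_1)+\mathrm E^\pi\sum_he_h-A(\pi).$$
For an optimal policy this yields $v^*\le V_1(s_1)+g/4$. Since $A(\hat\pi)=0$, it also yields $V_1(s_1)\le v^*+g/4-\frac34\operatorname{gap}(\hat\pi)$. These two inequalities prove the first two claims. The identity now gives $|A(\pi)-\operatorname{gap}(\pi)|\le g/2+\operatorname{gap}(\pi)/4$, which proves the third. ∎

### A.2. Proof of Theorem 1

We show that the phases succeed until the error reaches $\gamma d_*$, and that rule (3.2) limits the regret of the later phases.

If $T<H^{15}d_*^4$, then $\operatorname{Reg}(T)\le HT\le H^{16}d_*^4$. So assume $T\ge H^{15}d_*^4$, which gives $d_*\le\bar d$. We must prove $\operatorname{Reg}(T)\le C\gamma d_*T$. This is trivial if $\gamma d_*>4H$. Otherwise let $j_*\ge1$ be the last $j$ with $g_{j-1}\ge\gamma d_*$. Then
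$$\gamma d_*/2\le g_{j_*}<\gamma d_*,$$
and $p\ge d_*$ in every phase $j\le j_*$.

*Step 1: accuracy.* Consider phases $1,\dots,j_*$ run without rule (3.2) and without a limit on the number of episodes. The actual algorithm agrees with this run until it is interrupted. There are at most $2L$ phases. So the conclusions of Lemmas 1 and 2 hold in all these calls, except with probability $4HL2^{-8L}\le\delta/2$.

On this event, we show by induction that $Q^{(j)}$ is $g_j$-accurate for $j\le j_*$. For $j=0$ this follows from $|e_h|\le1$. In phase $j$, the residual $e_h$ of $Q^{(j)}$ lies in $\mathcal F_{h,p}$. It satisfies $\|e_h\|_\infty\le H$ and $\|z(e_h)\|\le\zeta$. By (3.3),
$$\mathrm E^\pi|e_h|\le\frac g{12H}(1+\kappa(\pi)).$$
Lemma A.3, applied to $Q^{(j-1)}$, gives $g(1+\kappa(\pi))\le\frac32(g+\operatorname{gap}(\pi))$. Therefore
$$\mathrm E^\pi\sum_h|e_h|\le\tfrac18(g+\operatorname{gap}(\pi))\le\tfrac14(g_j+\operatorname{gap}(\pi)).$$

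*Step 2: regret of these phases.* In phase $j\le j_*$, Lemma A.3 gives $\operatorname{gap}(\pi)\le2g(1+\kappa(\pi))$. The regret of the phase is thus at most $2g$ times its load. By Lemmas 1 and 2, this is at most
$$CgH\Big(H^7R\bar d^2L^2+\frac{H^2L^5pd_*}{\zeta^2}\Big)\le C\Big(H^{10}L^2\bar d^2+\frac{H^5L^5d_*}{\gamma}\Big)\le CH^{5/2}L^2d_*\sqrt T .$$
Here we used $p/g\le1/\gamma$ and $\bar d^2\le H^{-15/2}\sqrt T$. Hence phases $1,\dots,j_*$ have total regret at most $C\gamma d_*T$, with $C$ independent of $C_5$.

*Step 3: the stopping rule.* By the Azuma–Hoeffding inequality, with probability at least $1-\delta/4$,
$$\Big|\sum_{u\le t}(G_u-v^{\pi^u})\Big|\le CH\sqrt{TL}\le C\gamma T\quad\text{for all }t\le T.$$
For $j\le j_*$, Lemma A.3 then shows that the left side of (3.2) is within $g_jT/4+C\gamma T$ of $\operatorname{Reg}(t)$. These $j$ satisfy $g_j\ge\gamma d_*/2$. So by Step 2, for large $C_5$, the rule does not fire before phase $j_*$ is complete.

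If the $T$ episodes run out by then, Step 2 finishes the proof. Otherwise, inequality (3.2) with $j=j_*$ is false after every later episode of the phases, except possibly the last. The total regret of all phases is therefore at most
$$(C_5+1)g_{j_*}T+C\gamma T+H\le C\gamma d_*T .$$

*Step 4: the remaining episodes.* One of the at most $2L$ arms has gap at most $g_{j_*}<\gamma d_*$. Let UCB use the radius $CH\sqrt{L/k}$ for an arm played $k$ times. All its intervals are valid with probability at least $1-\delta/4$. Each play then loses at most twice its radius relative to the best arm, and these losses sum to at most $CHL\sqrt T$. This stage therefore also has regret at most $C\gamma d_*T$. ∎

### A.3. Proof of Lemma 1

Since $\gamma\le g\le4H$, we have $1\le R\le12\sqrt T$. By (a), every episode of a batch has $|f_1|\ge1$. Also $|f_k|\le R$ for all $k$. Hence $n/R\le n_i\le n$, which is the stated range of $\alpha_i$.

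Write $\mathrm E_i=\alpha_i\mathrm E^{\pi_i}$, and set $\mathrm E_i=\hat{\mathrm E}_i=0$ for batches that are not played. We first control the errors of all batches together, in Euclidean norm.

**Lemma A.4.** *With probability at least $1-2^{-8L}$, the following holds for every candidate and every $\mathcal J\subseteq\{1,\dots,I\}$. Let $(u,\omega_i)$ be $(|f_k|,1)$, $(W_k,1)$ or $(f_h,\psi_i)$. If $\min\{\hat{\mathrm E}_i|u|,\mathrm E_i|u|\}\le5H$ for all $i\in\mathcal J$, then*
$$\Big\|\big((\hat{\mathrm E}_i-\mathrm E_i)[\omega_iu]\big)_{i\in\mathcal J}\Big\|\le\eta .$$

**Proof:** Put $\epsilon=\eta/(7H)$. We first show that, simultaneously for all $u$ and $\mathcal J$,
$$\Big\|\big((\hat{\mathrm E}_i-\mathrm E_i)[\omega_iu]\big)_{i\in\mathcal J}\Big\|\le\epsilon\Big(1+\max_{i\in\mathcal J}\mathrm E_i|u|\Big).\tag{A.1}$$

Fix $u$, $\mathcal J$ and a unit vector $w$ supported on $\mathcal J$. To each episode of batch $i$, assign the variable $w_i(\omega_iu-\mathrm E^{\pi_i}[\omega_iu])$. The batch index, policy and sign function are determined before the episode starts. So these variables are martingale differences, and there are at most $nI$ of them. They are bounded by $2R$. Their conditional variances sum to at most
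$$\sum_in_iw_i^2R\,\mathrm E^{\pi_i}|u|\le nR\max_{i\in\mathcal J}\mathrm E_i|u| .$$
Apply Lemma A.1 with $\lambda=\epsilon/(4R)$. If $n\ge16R\epsilon^{-2}\log(1/\delta')$, then with probability at least $1-\delta'$,
$$\sum_iw_i(\hat{\mathrm E}_i-\mathrm E_i)[\omega_iu]\le\frac\epsilon4\Big(1+\max_{i\in\mathcal J}\mathrm E_i|u|\Big).$$

Let $w$ range over a $1/2$-net of the unit sphere for each $\mathcal J$. This gives at most $6^I$ pairs $(\mathcal J,w)$, and yields (A.1) for the fixed $u$ with $\epsilon/2$ in place of $\epsilon$.

Each $u$ is a $1$-Lipschitz function of one $f_k$ in the supremum norm, and $f_k$ lies in a ball of radius $R$ in dimension at most $\bar d$. Let $f_k$ range over a net of this ball of mesh $\epsilon/(8\sqrt I)$. The net has at most $(1+16R\sqrt I/\epsilon)^{\bar d}\le e^{C\bar dL}$ points. Moving to the nearest net point changes the left side of (A.1) by at most $\epsilon/4$, and changes $\mathrm E_i|u|$ by at most $\epsilon/8$. A union bound with $\log(1/\delta')=CI$ therefore proves (A.1) when $C_2$ is large.

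Finally, apply (A.1) to $|u|$ and a single batch. It shows that $\hat{\mathrm E}_i|u|\le5H$ implies $\mathrm E_i|u|\le6H$. Under the hypothesis of the lemma, the right side of (A.1) is thus at most $7H\epsilon=\eta$. ∎

We now work on the event of Lemma A.4.

*Step 1: a single batch.* Let $(f_1,\dots,f_h)$ be the candidate of batch $i$. Along its episodes, $|f_k|=W_k+\kappa_k$ for $k\le h$, and the later costs vanish. The stopping rule of the batch and $R\le n$ give
$$\hat{\mathrm E}_iW_k\le\hat{\mathrm E}_i|f_k|\le2.$$
By Lemma A.4, each of these quantities, and also $\hat{\mathrm E}_i[\psi_if_h]$, is within $\eta$ of its $\mathrm E_i$ counterpart. In particular,
$$\alpha_i(1+\kappa(\pi_i))\le1+H(2+\eta)\le4H.\tag{A.2}$$

Suppose the batch is marked. Then
$$\alpha_i\kappa(\pi_i)=\sum_{k\le h}\mathrm E_i[|f_k|-W_k]\le\mathrm E_i|f_h|+\sum_{k<h}\mathrm E_i[f_k-W_{k+1}]\le2+\eta+\tfrac12+2H\eta\le3,$$
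so $\alpha_i(1+\kappa(\pi_i))\le4$. Moreover, for $k<h$,
$$\hat{\mathrm E}_i|f_{k+1}|\ge\hat{\mathrm E}_iW_{k+1}\ge\hat{\mathrm E}_i|f_k|-\frac1{2H}.$$
Some $\hat{\mathrm E}_i|f_k|$ is at least $1$, so $\hat{\mathrm E}_i|f_h|\ge1/2$. Hence
$$\mathrm E_i[\psi_if_h]\ge\tfrac12-\eta\ge\tfrac{19}{40}.\tag{A.3}$$

*Step 2: the number of batches.* By (b), (d) and Lemma A.4, the candidate of batch $i$ satisfies
$$\sum_{l<i,\ l\text{ marked}}(\mathrm E_l[\psi_lf_h])^2\le(9/40)^2 .$$
Combine this with (A.3) and apply Lemma A.2 in $(\mathcal F_{h,p},\|\cdot\|_\infty)$. It follows that at most $CpL$ batches are marked.

Next fix $k<h$, and consider the batches that fail the marking condition at $k$. For such a batch $i$, put $\xi_i=f_k-P_kW_{k+1}$. Since $d_*\le\bar d$, we have $\xi_i\in\mathcal F_{k,\bar d}$. Also $\|\xi_i\|_\infty\le R$, and $\mathrm E_l\xi_i=\mathrm E_l[f_k-W_{k+1}]$ for every $l$. Conditions (b) and (c), Lemma A.4 and Step 1 give
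$$\sum_{l<i}(\mathrm E_l\xi_i)^2\le(4\eta)^2,\qquad|\mathrm E_i\xi_i|\ge\frac1{2H}-2\eta=18\eta .$$
By Lemma A.2, there are at most $C\bar dL$ such batches for each $k$.

The constants in these two counts do not depend on $C_1$. So for large $C_1$ the number of batches is below $I$, and PROBE ends because no candidate is admissible. By (A.2), its total load is at most $4HnI\le CH^7R\bar d^2L^2$.

*Step 3: proof of (3.3).* By homogeneity, it suffices to treat $f\in\mathcal F_{h,p}$ with $\|f\|_\infty\le R$ and $\|z(f)\|\le1/6$. For such $f$ we show that
$$\operatorname{val}(f):=\sup_\pi\mathrm E^\pi\Big[|f|-\sum_{k\le h}\kappa_k\Big]<1 .$$
Suppose not. The map $t\mapsto\operatorname{val}(tf)$ is continuous and vanishes at $0$. After shrinking $f$, we may therefore assume $\operatorname{val}(f)=1$.

Set $f_h=f$ and $f_k=P_kW_{k+1}$ for $k=h-1,\dots,1$. This is a candidate by (2.1). Dynamic programming gives $W_1(s_1)=1$, so (a) holds. For every policy $\pi$,
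$$\mathrm E^\pi|f_k|\le\mathrm E^\pi W_k+\mathrm E^\pi\kappa_k\quad(k\le h),\qquad \mathrm E^\pi W_{k+1}=\mathrm E^\pi f_k\quad(k<h).$$
By induction, $\mathrm E^\pi|f_k|$ and $\mathrm E^\pi W_k$ are at most $1+\kappa(\pi)$. By (A.2), $\mathrm E_i|f_k|$ and $\mathrm E_iW_k$ are then at most $4H$ for every batch, so Lemma A.4 applies.

That lemma gives (b) directly. It gives (c) because $\mathrm E_i[f_k-W_{k+1}]=0$, and it gives (d) because $1/6+\eta\le1/5$. The candidate is therefore admissible, which contradicts Step 2. ∎

### A.4. Proof of Lemma 2

Assume $m\ge1$, and let $f^*=r_h+P_hV^{(j)}_{h+1}$. This function is the conditional mean of $y$. It lies in $\mathcal F_{h,d_*}$ and takes values in $[0,H-h+1]$. We analyze one value of $D$ at a time.

*Step 1: a sufficient model fits well.* Suppose $D\ge d_*$, and let $N'$ be the number of regression samples. For a fixed $f$ in the regression class, let
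$$X_t=(f-y)^2-(f^*-y)^2$$
be evaluated on sample $t$. Its mean is $\mu_t=\mathrm E(f-f^*)^2$, and it satisfies $|X_t|\le H^2$ and $\mathrm EX_t^2\le4H^2\mu_t$. Lemma A.1 with $\lambda=1/(8H^2)$ gives
$$\sum_t\mu_t\le2\sum_tX_t+16H^2\log(1/\delta').$$
Take a union bound over an $(H/N')$-net of the class. It has at most $(1+2N')^D\le e^{CDL}$ points, and passing to the net changes each sum by at most $2H^2$. The least squares fit has $\sum_tX_t\le0$. So with probability at least $1-2^{-10L}$, it has $\sum_t\mu_t\le CH^2DL$. Since $\alpha_i\le1$, for large $C_4$ this gives
$$\|z(f^*-\hat f)\|^2\le\sum_i\alpha_i\mathrm E^{\pi_i}(f^*-\hat f)^2\le\frac{C\sigma^2}{C_4}\le\frac{\sigma^2}{16}.$$

*Step 2: the test.* Condition on $\hat f$, and put $z=z(f^*-\hat f)$ and $\sigma_l=\sigma2^{-l/2}$. We show that, with probability at least $1-2^{-10L}$, the test rejects if $\|z\|>\zeta$ and does not reject if $\|z\|\le\sigma/4$.

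The estimate from a draw of probe $i$ is unbiased for $z_i$. By Hoeffding's inequality and a union bound, every estimate at every level $l$ has error at most $\sigma_l/4$, except with probability $2^{-11L}$. On this event, a draw with $|z_i|\ge\sigma_l$ is flagged, and a draw with $|z_i|<\sigma_l/2$ is not.

Suppose $\|z\|>\zeta$. Then for some $l$, at least $2^l$ coordinates have $|z_i|\ge\sigma_l$. Indeed, otherwise we could sort the coordinates and sum over dyadic blocks to get $\|z\|^2\le\sigma^2(1+\log_2m)=\zeta^2$. The number of level-$l$ draws that hit these coordinates is binomial, with mean at least $k_l2^l/m\ge C_3L$.

Suppose instead that $\|z\|\le\sigma/4$. Then for every $l$, at most $2^l/4$ coordinates have $|z_i|\ge\sigma_l/2$. The number of level-$l$ draws that hit them has mean at most $k_l2^l/(4m)$.

The rejection threshold is $k_l2^l/(2m)$, so Chernoff's bound proves the claim in both cases when $C_3$ is large.

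*Step 3: conclusion.* There are at most $L$ values of $D$, so Steps 1 and 2 hold for all of them with probability at least $1-2^{-8L}$. The first $D\ge d_*$, if it is reached, is not rejected. Hence the output was not rejected, and it satisfies $\|z\|\le\zeta$. The values of $D$ that are used sum to at most $4d_*$.

Every budget $N$ satisfies $N\ge H^2/\zeta^2\ge R$, so $\alpha_iN\ge1$. Sampling a probe with budget $N$ therefore has load at most $2\alpha_iN(1+\kappa(\pi_i))\le8N$. The budgets for one value of $D$ sum to at most
$$\frac{CH^2Lm}{\sigma^2}\big(D+L(1+\log_2m)\big)\le\frac{CH^2L^5pD}{\zeta^2}.$$
Summing over $D$ completes the proof. ∎

### A.5. Proof of Theorem 2

The notation in this section is independent of the previous ones. In the construction, one unknown first action makes a rewarding second action always available. That second action is hidden among many others that are available by chance. We first show that the rewards alone reveal little.

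Let $\Theta=\{\pm d^{-1/2}\}^d$, let $0<\Delta\le1/2$, and put $\tau=\Delta^2/d$. For a sequence $(x_t,y_t)_{t\le N}$ with $x_t\in\Theta\cup\{0\}$ and $y_t\in\{\pm1\}$, define
$$Z=\sum_ty_tx_t,\qquad\ell(\theta)=\prod_t(1+\Delta y_t\langle\theta,x_t\rangle),\qquad\bar\ell=2^{-d}\sum_{\theta\in\Theta}\ell(\theta).$$

**Lemma A.5.** *Suppose each $y_t$ is a uniform sign given $(x_1,y_1,\dots,y_{t-1},x_t)$. Suppose also that $\|\sum_tx_tx_t^\top\|\le\lambda$ almost surely, where $\lambda\ge N/d$. Then*
$$\Pr(\bar\ell<1/2)\le C(\lambda N\tau^2+N\tau^{3/2}).$$

**Proof:** Let $\rho$ be the distribution on $\Theta$ proportional to $\exp(\Delta\langle Z,\theta\rangle)$. It is a product measure. Its mean $\mu$ has coordinates $d^{-1/2}\tanh(\sqrt\tau Z_k)$, so $\Delta\|\mu\|\le\tau\|Z\|$.

Put $u_t=\Delta y_t\langle\theta,x_t\rangle$. Then $|u_t|\le1/2$ and $\sum_tu_t=\Delta\langle Z,\theta\rangle$. Jensen's inequality and the bound $\log(1+u)\ge u-u^2/2-|u|^3$ give
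$$\log\bar\ell\ge\sum_k\log\cosh(\sqrt\tau Z_k)-\sum_t\mathrm E_\rho\big[u_t^2/2+|u_t|^3\big].$$

Let $b_t=\mathrm E_\rho u_t$. Under $\rho$, the variable $u_t-b_t$ has variance at most $\tau\|x_t\|^2$. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $\tau$. Since $|b_t|\le1/2$,
$$\mathrm E_\rho u_t^2\le\tau\|x_t\|^2+b_t^2,\qquad\mathrm E_\rho|u_t|^3\le C\tau^{3/2}+2b_t^2,\qquad\sum_tb_t^2\le\lambda\tau^2\|Z\|^2 .$$
Using $\log\cosh a\ge a^2/2-a^4/12$, we obtain
$$\log\bar\ell\ge\frac\tau2\Big(\|Z\|^2-\sum_t\|x_t\|^2\Big)-\frac{\tau^2}{12}\sum_kZ_k^4-\frac52\lambda\tau^2\|Z\|^2-CN\tau^{3/2}.$$

Because $Z$ is a martingale sum, the first term has mean zero and $\mathrm E\|Z\|^2\le N$. The Azuma–Hoeffding inequality gives $\mathrm EZ_k^4\le C(N/d)^2$. Therefore
$$\mathrm E[-\log\bar\ell]\le C(\lambda N\tau^2+N\tau^{3/2}).$$
Since $\mathrm E\bar\ell=1$, the same bound holds for the mean of $\bar\ell-1-\log\bar\ell$. This variable is nonnegative and exceeds $1/6$ when $\bar\ell<1/2$. Markov's inequality finishes the proof. ∎

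*Step 1: parameters.* For a small absolute constant $c_0$, put
$$\Delta=\min\Big\{\frac12,\frac{c_0d^4}{B^3\log T}\Big\},\quad N=\Big\lceil\frac{40B}\Delta\Big\rceil,\quad n=\Big\lceil\frac{2N}d\Big\rceil,\quad q=\frac1{20N^2},\quad M=N^{5n}.$$
Then $80d\le N\le41B/\Delta$ and $160\le n\le3N/d$. If $N>T/2$, then $T\Delta\le82B$, and the theorem is trivial for small $c$. So assume $N\le T/2$.

*Step 2: the instances.* Draw $\theta_1,\dots,\theta_M$ independently and uniformly from $\Theta$. These vectors determine the features and are known to the learner. Write $[M]=\{1,\dots,M\}$, and let
$$\mathcal A_1=\{0,1,\dots,d\},\qquad\mathcal S_2=\{\bot\}\cup2^{[M]},\qquad\mathcal A_2=[M].$$
For $S\subseteq[M]$, put $x(S,a)=\theta_a\mathbf 1\{a\in S\}$, and put $x(\bot,a)=0$. The feature vectors at the two steps are
$$\big(\mathbf 1\{a=0\},\mathbf 1\{a\ne0\},\mathbf 1\{a=1\},\dots,\mathbf 1\{a=d\}\big),\qquad\big(\mathbf 1\{s=\bot\},\mathbf 1\{s\ne\bot\},x(s,a)\big).$$

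In every instance, the first step has zero reward. Action $0$ leads to $\bot$, where the reward is Bernoulli with mean $1/2+\Delta/4$. Call an episode *risky* if its first action is not $0$. Let $\nu$ be the law of a random subset of $[M]$ that contains each index independently with probability $q$.

- In the *null instance*, every action $i\ge1$ leads to $S\sim\nu$, and the reward at $S$ is Bernoulli with mean $1/2$. Here $d_*\le2$, and the policy of a risky episode has gap $\Delta/4$.
- In *instance $(i,j)$*, where $1\le i\le d$ and $j\in[M]$, action $i$ leads to $S\sim\nu(\cdot\mid j\in S)$ and the other transitions are unchanged. The reward at $(S,a)$ is Bernoulli with mean $(1+\Delta\langle\theta_j,x(S,a)\rangle)/2$. Here $d_*\le d+2$ and $v^*=1/2+\Delta/2$, so action $0$ has gap $\Delta/4$.

*Step 3: six likely events.* Run the algorithm on the null instance. Generate independent sets $S_{i,k}\sim\nu$ in advance, and let the $k$-th use of action $i$ lead to $S_{i,k}$.

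For $t\le N$, let $x_t$ be the value of $x(S,a)$ in the $t$-th risky episode, and let $y_t=2\tilde r_2-1$. Replace $x_t$ by $0$ if the second action was already used in an earlier risky episode. If there is no $t$-th risky episode, take $x_t=0$ and an independent sign $y_t$. The nonzero $x_t$ are then vectors $\theta_a$ with distinct indices.

All probabilities below include the draw of $\theta_1,\dots,\theta_M$.

$\mathcal E_1$: *There are at most $N$ risky episodes.* Their expected number is at most $4B/\Delta\le N/10$. So $\mathcal E_1$ fails with probability at most $1/10$.

$\mathcal E_2$: *In the first $N$ risky episodes, no state contains a second action used in an earlier risky episode.* This fails with probability at most $N^2q=1/20$.

$\mathcal E_3$: *Every $U\subseteq[M]$ with $|U|\le N$ satisfies $\|\sum_{a\in U}\theta_a\theta_a^\top\|\le\lambda$, where $\lambda=CN\log(M)/d$.* For a unit vector $w$, we have $\mathrm E\exp(d\langle w,\theta_a\rangle^2/4)\le\sqrt2$. Hence
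$$\Pr\Big(\sum_{a\in U}\langle w,\theta_a\rangle^2>\lambda/2\Big)\le2^{N/2}e^{-d\lambda/8}.$$
Take a union bound over at most $(M+1)^N$ sets and a $1/4$-net of at most $9^d$ vectors. For large $C$, the event fails with probability at most $1/20$.

$\mathcal E_4$: $\|Z\|^2\le20N$. By Markov's inequality, this fails with probability at most $1/20$.

$\mathcal E_5$: $\bar\ell\ge1/2$. Condition on vectors $\theta_1,\dots,\theta_M$ that satisfy $\mathcal E_3$. Since $\lambda\le CN^2\log(T)/d^2$,
$$\lambda N\tau^2\le\frac{C\Delta B^3\log T}{d^4}\le Cc_0,\qquad N\tau^{3/2}\le\frac{41B\Delta^2}{d^{3/2}}\le\frac{41B\Delta^{1/3}}{d^{4/3}}\le41c_0^{1/3}.$$
By Lemma A.5, the conditional probability of failure is at most $1/20$ when $c_0$ is small.

$\mathcal E_6$: *For all $1\le i\le d$, all $0\le k\le n$, and every deterministic sequence $(x_t,y_t)_{t\le N}$ with $\|Z\|^2\le20N$ and $\bar\ell\ge1/2$,*
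$$\frac1M\sum_{j=1}^Mq^{-k}\,\mathbf 1\{j\in S_{i,1}\cap\dots\cap S_{i,k}\}\,\ell(\theta_j)\ge\frac14 .\tag{A.4}$$
Fix $i$, $k$ and a sequence. The summands in (A.4) are independent, identically distributed and nonnegative, with mean $\bar\ell\ge1/2$. Since $\ell(\theta)\le\exp(\Delta\langle Z,\theta\rangle)$, their second moment is at most
$$q^{-n}e^{2\tau\|Z\|^2}\le q^{-n}e^{5n}\le N^{4n}.$$
For nonnegative independent copies of a variable $X$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\Pr\Big(\frac1M\sum_jX_j\le\mathrm EX-t\Big)\le\exp\Big(-\frac{Mt^2}{2\mathrm EX^2}\Big).$$
So (A.4) fails with probability at most $\exp(-N^n/32)$. There are at most $d(n+1)2^{(d+2)N}$ choices of $i$, $k$ and the sequence. As $n\ge160$ and $N\ge80d$, the event $\mathcal E_6$ fails with probability at most $1/20$.

Thus all six events hold together with probability at least $1/2$.

*Step 4: change of measure.* Let $N_i$ be the number of uses of action $i$. On $\mathcal E_1\cap\mathcal E_2$, the replacements in Step 3 change nothing. So, given the features, the likelihood ratio of the observed history under instance $(i,j)$ to that under the null instance is
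$$q^{-N_i}\,\mathbf 1\{j\in S_{i,1}\cap\dots\cap S_{i,N_i}\}\,\ell(\theta_j).$$
On $\mathcal E_1$, at least half of the actions $i\ge1$ have $N_i\le n$. Event $\mathcal E_6$ covers all sequences at once, so on $\mathcal E_4\cap\mathcal E_5$ it applies to the observed one. Hence, on the six events, the average of the likelihood ratio over $(i,j)$ is at least $1/8$.

It follows that the probability of $\mathcal E_1$ under instance $(i,j)$, averaged over $(i,j)$ and the features, is at least $1/16$. Fix features and a pair $(i,j)$ for which it is at least $1/16$. On $\mathcal E_1$, at least $T/2$ episodes use action $0$. The expected regret on this instance is therefore at least $T\Delta/128$, which proves the theorem. ∎
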